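# Displacement Probes for Equivariant Operators: An Elementary Route to 1×1 Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Qi, Zhang, Fang, Cao, and Fan proved that a continuous local linear operator on scalar-like feature maps is a constant channel matrix if it commutes with all compactly supported diffeomorphisms. Their proof uses Peetre's theorem, jets, and two flow constructions. This paper gives a short proof that needs only multivariable calculus. We move each point of the domain by an amount proportional to the input signal at that point. This expresses the signal as the difference between a warped coordinate function and the unwarped one. The warp fixes every zero of the signal, so an equivariant linear operator preserves zeros and is therefore pointwise. Warps of the same kind show that its coefficient is constant. The argument works in every dimension and uses neither continuity nor locality.

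**Index Terms**—Equivariance, diffeomorphism, pointwise operator, 1×1 convolution, elementary proof.

## 1 Introduction

A shared 1×1 convolution applies the same matrix at every position, so it commutes with every deformation of the image domain. The main theorem of Qi *et al.* [1, Theorem 1] is the converse for continuous local linear operators on a connected planar domain. It supports their geometric reading of MetaFormer, in which channel mixing is generic and spatial interaction is assigned to a separate operator.

### 1.1 Equivariance as a Constraint at Fixed Points

Equivariance is most informative at a point that does not move. If a warp $\varphi$ fixes $x$, an equivariant operator gives the same response at $x$ to $u$ and to $u\circ\varphi$. If the operator is linear, its response at $x$ to $u\circ\varphi-u$ is therefore zero. Our proof rests on the fact that *every* scalar test function vanishing at $x$ is a single difference of this form.

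### 1.2 State of the Art and Motivation

The usual proofs of such results first obtain a representation of the operator, as a differential operator or as a kernel, and then use symmetry to discard unwanted terms. Another approach determines the operator on simple inputs and passes to a limit.

**Motivation.** In both approaches the deepest step is a representation or approximation theorem, although the conclusion is purely algebraic. We ask whether this step can be omitted, with no theorem of comparable depth put in its place.

### 1.3 Main Ideas and Contributions

The argument has three steps:

1) For a test function $h$ and a small vector $v$, the map $x\mapsto x+h(x)v$ is a compactly supported diffeomorphism.
2) Taking $h$ to be the input signal shows that the operator is pointwise.
3) Taking $h$ to be a bump function shows that the coefficient is locally constant.

Our contributions are twofold:

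- **Elementary proof.** We prove the theorem of [1] without Peetre's theorem, distributions, jets, flows, or density arguments. No output of the operator is differentiated, and no limit is passed through it. Appendix A contains the complete proof.
- **Fewer hypotheses.** With no extra work, the proof dispenses with continuity, locality, regularity of the outputs, and the restriction to the plane.

## 2 Related Work

Three lines of work contain closely related classifications. A fourth contains the identity that we use.

### 2.1 Natural Operators

Palais [2] classified the linear maps between spaces of differential forms that commute with diffeomorphisms; scalar fields are the forms of degree zero. We cite that paper for its result and have not compared proofs line by line. The now standard method [3] obtains finite order from Peetre's theorem [4] and then studies the action on jets. The seven lemmas of [1, Appendix B] follow this pattern.

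Čap and Slovák [5, Sec. 4] showed that linear operators between compactly supported sections of natural bundles are automatically local if they commute with Lie derivatives, with no continuity assumption. The redundancy of these two hypotheses is thus a known phenomenon, and our contribution is the proof.

### 2.2 Homogeneity Arguments

Short arguments are available on the whole of Euclidean space. Joshi, Michor, and Sommer [6] use translations and dilations to show that an affine-equivariant linear differential operator on vector fields has order zero. Shaska [7, Proposition 3.2] classifies continuous local operators commuting with translations and dilations through their convolution kernels. The first argument assumes the differential form of the operator, and the second relies on the structure theory of distributions. We need neither input.

### 2.3 Nonlinear Operators in Geometric Deep Learning

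Sergeant-Perthuis, Maier, Bruna, and Oyallon [8] proved that Lipschitz operators on scalar $L^p$ spaces, $1\le p<\infty$, are pointwise if they commute with diffeomorphisms. Their proof contracts balls, treats indicator functions, and concludes by a Vitali-type covering and density. It covers nonlinear operators, which ours does not, but it requires an $L^p$ bound that is not among the hypotheses of [1].

### 2.4 Diffeomorphism-Invariant States

Identity (2) below is not new. Lewandowski, Okołów, Sahlmann, and Thiemann [9] used this device in their uniqueness theorem for loop quantum gravity, to show that an invariant sesquilinear form on smearing functions vanishes. Fleischhack [10] gives a concise account. What we add is the observation that the warp fixes the zeros of the signal, which turns the identity into a classification of equivariant operators. We have not found this use of it elsewhere.

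## 3 Foundations

### 3.1 Notations

- $\Omega\subset\mathbb R^d$, $d\ge1$: a nonempty connected open set.
- $x_1$ and $e_1$: the first coordinate of $x$ and the first basis vector of $\mathbb R^d$.
- $D_N(\Omega):=C_c^\infty(\Omega,\mathbb R^N)$ and $D(\Omega):=D_1(\Omega)$: test functions, extended by zero to $\mathbb R^d$.
- $\mathrm{Map}(\Omega,\mathbb R^N)$: all functions from $\Omega$ to $\mathbb R^N$.
- $\mathrm{Diff}_c(\Omega)$: the smooth diffeomorphisms of $\Omega$ that equal the identity outside a compact subset of $\Omega$.

### 3.2 Calculus Background

We use three textbook facts.

- **Cutoffs.** For each compact $K\subset\Omega$, some function in $D(\Omega)$ equals $1$ on $K$.
- **Contractions.** A map $\mathbb R^d\to\mathbb R^d$ with Lipschitz constant less than $1$ has exactly one fixed point.
- **Inverse functions.** A smooth bijection of $\mathbb R^d$ whose derivative is everywhere invertible has a smooth inverse.

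## 4 An Elementary Route to 1×1 Convolution

### 4.1 The Fixed-Point Constraint: Why Equivariance Is Enough

**Assumption 1** (Linear equivariant setting). *The operator*
$$\mathcal T:D_{N_{\rm in}}(\Omega)\to\mathrm{Map}(\Omega,\mathbb R^{N_{\rm out}})$$
*is linear and satisfies*
$$\mathcal T(F\circ\varphi)=(\mathcal TF)\circ\varphi,\qquad\forall F\in D_{N_{\rm in}}(\Omega),\ \forall\varphi\in\mathrm{Diff}_c(\Omega).\tag{1}$$

**Theorem 1** (Classification of linear equivariant operators). *If $\mathcal T$ satisfies Assumption 1, then for some matrix $\mathbf W\in\mathbb R^{N_{\rm out}\times N_{\rm in}}$,*
$$(\mathcal TF)(x)=\mathbf WF(x),\qquad\forall F\in D_{N_{\rm in}}(\Omega),\ \forall x\in\Omega.$$

*Proof sketch.* Consider one input and one output channel. Given $f$, let $u$ be a test function equal to $x_1$ on the support of $f$. For small $\varepsilon>0$, the map $\varphi(x)=x+\varepsilon f(x)e_1$ lies in $\mathrm{Diff}_c(\Omega)$, and
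$$\varepsilon f=u\circ\varphi-u.\tag{2}$$
Hence $\varepsilon\,\mathcal Tf=(\mathcal Tu)\circ\varphi-\mathcal Tu$, which vanishes wherever $f$ does. So $\mathcal T$ is multiplication by a function $w$. Moving a point to any nearby point shows that $w$ is locally constant. Appendix A supplies all details. □

Two comments delimit the result.

- **Scope.** Linearity is needed. As with a similar example in [8], the map $F\mapsto(\sup_\Omega\|F\|)\,F$ is equivariant but not pointwise.
- **Probe conditions.** The proof uses (1) only for maps $x\mapsto x+h(x)v$ with $v$ small.

### 4.2 The Original Classification: Why Locality Is Redundant

**Corollary 1** (Theorem 1 of [1]). *Let $\Omega\subset\mathbb R^2$ be connected and open. Let $\mathcal T:D_{N_{\rm in}}(\Omega)\to D_{N_{\rm out}}(\Omega)$ be continuous, local, linear, and equivariant for the action $\mathfrak g\cdot F=F\circ\mathfrak g^{-1}$ of $\mathrm{Diff}_c(\Omega)$. Then $\mathcal TF=\mathbf WF$ for a constant matrix $\mathbf W$.*

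*Proof.* Equivariance under $\mathfrak g=\varphi^{-1}$ is (1), so Theorem 1 applies. □

Qi *et al.* caution that allowing nonlocal operators might enlarge the admissible class [1, Remark B.3]. Theorem 1 shows that it does not, as long as the remaining hypotheses are kept.

## 5 Conclusion

The classification in [1] follows from one explicit family of warps. Warping by the signal makes a linear equivariant operator pointwise, and warping by a bump function makes its weights shared. Continuity and locality then follow from the conclusion.

## References

[1] S. Qi, Y. Zhang, Y. Fang, X. Cao, and F. Fan, "Structured invariance for vision backbones: A geometric route to MetaFormer," manuscript.

[2] R. S. Palais, "Natural operations on differential forms," *Transactions of the American Mathematical Society*, vol. 92, pp. 125–141, 1959.

[3] I. Kolář, P. W. Michor, and J. Slovák, *Natural Operations in Differential Geometry*. Springer, 1993.

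[4] J. Peetre, "Une caractérisation abstraite des opérateurs différentiels," *Mathematica Scandinavica*, vol. 7, pp. 211–218, 1959.

[5] A. Čap and J. Slovák, "On multilinear operators commuting with Lie derivatives," arXiv:dg-ga/9409005, 1994.

[6] S. Joshi, P. W. Michor, and S. Sommer, "Landmark shape spaces with induced metrics," arXiv:2607.28064, 2026.

[7] T. Shaska, "Graded convolutional networks on Gaussian image jets," arXiv:2611.09878, 2026.

[8] G. Sergeant-Perthuis, J. Maier, J. Bruna, and E. Oyallon, "On non-linear operators for geometric deep learning," in *Advances in Neural Information Processing Systems (NeurIPS)*, 2022, arXiv:2207.03485.

[9] J. Lewandowski, A. Okołów, H. Sahlmann, and T. Thiemann, "Uniqueness of diffeomorphism invariant states on holonomy–flux algebras," *Communications in Mathematical Physics*, vol. 267, pp. 703–733, 2006, arXiv:gr-qc/0504147.

[10] C. Fleischhack, "Kinematical uniqueness of loop quantum gravity," arXiv:1505.04404, 2015.

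## Appendix A: Proof of the Main Theorem

This appendix proves Theorem 1 using only the facts in Sec. 3.2.

### A.1 Auxiliary Setup

**Lemma A.1** (Displacements). *Let $h\in D(\Omega)$ and $v\in\mathbb R^d$ satisfy $\|v\|\sup\|\nabla h\|<1$. Then $\varphi(x)=x+h(x)v$ defines an element of $\mathrm{Diff}_c(\Omega)$ that maps $\operatorname{supp}h$ onto itself.*

*Proof.* For each $y\in\mathbb R^d$, the map $x\mapsto y-h(x)v$ is a contraction of $\mathbb R^d$, so $\varphi(x)=y$ has exactly one solution. The derivative $I+v\,\nabla h^{\top}$ is invertible because $\|v\,\nabla h^{\top}\|<1$. Thus $\varphi$ is a diffeomorphism of $\mathbb R^d$. As a bijection fixing every point outside $\operatorname{supp}h$, it maps each of $\operatorname{supp}h$ and $\Omega$ onto itself. □

### A.2 The Single-Channel Case

**Lemma A.2** (Scalar classification). *If $T:D(\Omega)\to\mathrm{Map}(\Omega,\mathbb R)$ is linear and satisfies (1), then $T$ is multiplication by a constant.*

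*Proof.* **$T$ is pointwise.** Let $f\in D(\Omega)$. Multiplying $x_1$ by a cutoff gives $u\in D(\Omega)$ with $u(x)=x_1$ on $\operatorname{supp}f$. Fix $\varepsilon>0$ so small that Lemma A.1 applies to $\varphi(x)=x+\varepsilon f(x)e_1$. Then
$$u(\varphi(x))=u(x)+\varepsilon f(x),\qquad\forall x\in\Omega.$$
Indeed, if $x\in\operatorname{supp}f$, then $\varphi(x)\in\operatorname{supp}f$ and both sides equal $x_1+\varepsilon f(x)$. Otherwise both sides equal $u(x)$. Applying $T$ and using (1) gives
$$(Tu)\big(x+\varepsilon f(x)e_1\big)=(Tu)(x)+\varepsilon\,(Tf)(x).$$
In particular, for every $f\in D(\Omega)$ and $x\in\Omega$,
$$f(x)=0\quad\Longrightarrow\quad(Tf)(x)=0.\tag{A.1}$$

For each $x\in\Omega$, choose $h_x\in D(\Omega)$ with $h_x(x)=1$, and put $w(x):=(Th_x)(x)$. Applying (A.1) to $f-f(x)h_x$ yields
$$(Tf)(x)=w(x)f(x),\qquad\forall f\in D(\Omega),\ \forall x\in\Omega.\tag{A.2}$$

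**$w$ is constant.** Fix $x\in\Omega$. For every sufficiently small $v$, Lemma A.1 shows that $\psi(y)=y+h_x(y)v$ lies in $\mathrm{Diff}_c(\Omega)$, and $\psi(x)=x+v$. Choose $f\in D(\Omega)$ with $f(x+v)=1$. By (A.2) and (1),
$$w(x)=\big(T(f\circ\psi)\big)(x)=(Tf)(x+v)=w(x+v).$$
So $w$ is locally constant, and hence constant because $\Omega$ is connected. □

### A.3 The Main Theorem

*Proof of Theorem 1.* Let $b_1,\dots,b_{N_{\rm in}}$ be the standard basis of $\mathbb R^{N_{\rm in}}$, and let superscripts denote channels. Each scalar operator $f\mapsto(\mathcal T(fb_j))^{(i)}$ is linear and satisfies (1). By Lemma A.2, it is multiplication by a constant $W_{ij}$. Writing $F=\sum_jF^{(j)}b_j$ gives
$$(\mathcal TF)^{(i)}=\sum_jW_{ij}F^{(j)},$$
that is, $\mathcal TF=\mathbf WF$ with $\mathbf W=(W_{ij})$. □
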